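# A Leave-One-Out Proof for Distributed Learning with Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Liu and Wang gave conditions on the numbers of partitions and random features under which divide-and-conquer ridge regression attains the optimal rate $N^{-2r/(2r+\gamma)}$. We derive their theorem from one elementary leave-one-out inequality, applied first to the sample and then to the features. The argument covers unlabeled data and needs no concentration inequality. One application of the operator Bernstein inequality then gives their most general statement, with data-dependent features and logarithmic dependence on the confidence. Their hypotheses, read literally, also admit misspecified problems that their proof does not treat. We prove the theorem for these too, except when $0<\gamma<2r-1$, where we show that it is false and give the correct number of partitions.

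## 1 Introduction

Kernel ridge regression (KRR) becomes much cheaper when the sample is split among $m$ machines and the kernel is replaced by $M$ random features. Li, Liu and Wang [1] studied when this preserves the minimax rate. Their proof splits the excess risk into five terms. It bounds them by comparing empirical and population operators, using a series of concentration and perturbation lemmas from [2] and [3].

In this paper, we observe that the sampling error and the random feature error have the same form: a regularized empirical covariance operator, inverted and applied to a centered sum. Adding one independent point bounds the second moment of any such vector in a few lines (Lemma 1). The empirical covariance of the inputs never has to be shown close to its mean, so the proof needs no favorable event for the inputs and only two moments of the labels.

**Table 1:** Sufficient conditions for the optimal rate in the well-specified case.

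| Result | Partitions $m$ | Features $M$ | Concentration used for |
|---|---|---|---|
| [1, Theorem 5] | $\min\{N\lambda^{1-\gamma},N^*\lambda^{1+\gamma}\}$ | $\lambda^{-\beta(\alpha)}\log\frac1{\lambda\delta}$ | inputs, labels, features |
| Theorem 1 | $N^*\lambda$ | $\lambda^{-\beta(1)}$ | nothing |
| Theorem 2 | $N^*\lambda$ | $\lambda^{-\beta(\alpha)}\log\frac2{\lambda^\gamma\delta}$ | features |

Note: $N$ counts labeled points and $N^*$ all points. Here $\lambda=N^{-1/(2r+\gamma)}$ and $\beta(\alpha)=(2r-1)(1+\gamma-\alpha)+\alpha$. Constants are omitted.

**Related works and comparison.** The closest argument is the elementary analysis of ridge regression by Mourtada and Rosasco [4], and Lemma 1(a) is essentially their Lemma 2. Lemma 1(b) is an average stability bound, related to Theorem 2.2 of Vaškevičius and Zhivotovskiy [5]. The risk bounds in both papers contain a term of the form $\lambda\|w\|^2$, which loses the rate for $r>1/2$. Centering removes that term and also makes the inequality applicable to the features.

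Sun and Wu [6] studied distributed KRR by leave-one-out analysis. Like them, we compare a noisy local fit with a noise-free one; their rates are capacity independent and concern the exact kernel. Lanthaler and Nelsen [7] avoided matrix concentration and logarithms for random features on one machine, again without a capacity condition.

The semi-supervised estimator comes from Chang, Lin and Zhou [3]. The feature counts, and the idea of interpolating between two operator bounds, come from Rudi and Rosasco [2]. We interpolate inside the variance, so that one deviation bound suffices. The symmetry between sampling inputs and sampling features is due to Bach [8].

The later papers [9, 10] reach $m\lesssim N\lambda$ for well-specified problems, so that threshold is not new. They, and the recent single-machine analysis [11], rely on operator concentration. The range $r<1/2$ studied in [10, 11] is not part of [1] and is not treated here.

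## 2 Distributed Learning with Random Features

### 2.1 Kernel and Features

Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$, where $\mathcal X$ is a Euclidean space. Write $\rho_X$ for its marginal, $f_\rho(x)=\mathbb E[y\mid x]$ and $\mathcal E(f)=\mathbb E(f(x)-y)^2$. Norms and inner products of functions are those of $L^2(\rho_X)$. Let $\mathcal H$ be the reproducing kernel Hilbert space of
$$K(x,x')=\int_\Omega\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega).$$
Draw $\omega_1,\dots,\omega_M$ independently from $\pi$, independently of the data, and set
$$\phi(x)=M^{-1/2}\big(\psi(x,\omega_1),\dots,\psi(x,\omega_M)\big).$$
With $\psi_\omega=\psi(\cdot,\omega)$, the integral operators of the exact and approximate kernels are
$$L=\mathbb E_\omega[\psi_\omega\otimes\psi_\omega],\qquad L_M=\frac1M\sum_{i=1}^M\psi_{\omega_i}\otimes\psi_{\omega_i}.$$
For a positive operator $T$, write $T_\lambda=T+\lambda I$, $\|v\|_T^2=\langle v,Tv\rangle$ and $d_\lambda(T)=\operatorname{Tr}(TT_\lambda^{-1})$. The effective dimensions are $\mathcal N=d_\lambda(L)$ and $\mathcal N_M=d_\lambda(L_M)$.

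### 2.2 The Divide-and-Conquer Estimator

Each of $m$ machines holds $s=N^*/m$ independent points, of which the first $n=N/m$ are labeled. All machines use the same features. From its own points, machine $j$ computes
$$\widehat f_j=\Big\langle A^{-1}\frac sn\sum_{i=1}^ny_i\phi(x_i),\ \phi(\cdot)\Big\rangle,\qquad A=\sum_{i=1}^s\phi(x_i)\otimes\phi(x_i)+s\lambda I.$$
The output is $\widehat f=\frac1m\sum_j\widehat f_j$. This is estimator (10) of [1], and it is their supervised estimator (8) when $N^*=N$. As in [1], we bound
$$\mathcal R=\mathbb E\big[\mathcal E(\widehat f)\big]-\mathcal E(f_{\mathcal H}),$$
with $f_{\mathcal H}$ defined below. The expectation is over the data, so probability statements about $\mathcal R$ refer to the features.

## 3 Main Results

We use the assumptions of [1], with the first and third weakened.

**Assumption 1** (Bounded features). $\psi$ is measurable and $|\psi|\le\kappa$.

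**Assumption 2** (Consistency). Some $f_{\mathcal H}\in\mathcal H$ minimizes $\mathcal E$ over $\mathcal H$.

**Assumption 3** (Second moment). $\mathbb E[y^2\mid x]\le\sigma^2$.

**Assumption 4** (Capacity). $d_\lambda(L)\le Q^2\lambda^{-\gamma}$ for all $\lambda>0$, where $\gamma\in[0,1]$ and, without loss of generality, $Q\ge1$.

**Assumption 5** (Regularity). $f_{\mathcal H}=L^rg$, where $r\in[1/2,1]$ and $\|g\|\le R$.

A problem is *well specified* if $f_\rho=f_{\mathcal H}$. Define
$$\nu=\begin{cases}1&\text{if the problem is well specified or }\gamma=0,\\ r+\frac{1+\gamma}2&\text{otherwise.}\end{cases}$$

Constants hidden in $\lesssim$ may depend on $\kappa,\sigma,Q,R,\|f_{\mathcal H}\|_{\mathcal H}$ and on the constants in the hypotheses, which are arbitrary. For misspecified problems with $\gamma=0$ they may also depend on $L$. They never depend on $N,N^*,m,M$ or $\delta$.

### 3.1 Fast Rates with or without Unlabeled Data

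**Theorem 1.** *Under Assumptions 1–5, let $\lambda=N^{-\frac1{2r+\gamma}}$ and*
$$M\gtrsim N^{\frac{(2r-1)\gamma+1}{2r+\gamma}},\qquad m\lesssim N^*N^{-\frac{\nu}{2r+\gamma}}.$$
*Then $\mathbb E_\omega\mathcal R\lesssim N^{-\frac{2r}{2r+\gamma}}$. In particular, $\mathcal R\lesssim\delta^{-1}N^{-\frac{2r}{2r+\gamma}}$ with probability at least $1-\delta$.*

### 3.2 Fewer Features and Higher Confidence

**Assumption 6** (Compatibility). $\sup_\omega\|L_\lambda^{-1/2}\psi_\omega\|^2\le F\lambda^{-\alpha}$, where $\alpha\in[0,1]$.

Assumption 1 implies this with $\alpha=1$ and $F=\kappa^2$. The next theorem therefore also removes the factor $\delta^{-1}$ from Theorem 1, at the cost of a logarithm in $M$.

**Theorem 2.** *Under Assumptions 1–6, let $\delta\in(0,1]$, take $\lambda$ and $m$ as in Theorem 1, and let*
$$M\ge11F^{2-2r}(\kappa Q)^{4r-2}\,N^{\frac{(2r-1)(\gamma-\alpha+1)+\alpha}{2r+\gamma}}\log\frac{29Q^2}{\lambda^\gamma\delta}.$$
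*Then $\mathcal R\lesssim N^{-\frac{2r}{2r+\gamma}}$ with probability at least $1-\delta$.*

**Remark 1.** Theorem 5 of [1] is the detailed statement from which its Theorems 1–3 and Corollary 1 are deduced. It requires the same power of $N$ in $M$, multiplied by $\log(56\kappa^2/(\lambda\delta))$. It also requires $m\le N^*N^{-(1+\gamma)/(2r+\gamma)}$, which for $N^*=N$ reads $m\le N^{(2r-1)/(2r+\gamma)}$.

Up to the values of constants, Theorem 2 thus contains all these results whenever $\nu\le1+\gamma$. This holds for every well-specified problem, and for every problem with $\gamma=0$ or $\gamma\ge2r-1$. The second restriction on $m$ in [1], its lower bound on $n$, and its factor $\log^6(14/\delta)$ in the risk are not needed.

### 3.3 The Remaining Case

In the remaining case, the statement printed in [1] is false.

**Proposition 1.** *Let $0<\gamma<1$. There is a misspecified problem with bounded labels and continuous features that satisfies Assumptions 1–6, for every $r$ and with $\alpha=1$, and has the following property. If $N^*=N$, $\lambda$ is small enough and $n\lambda\ge16$, then almost surely*
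$$\liminf_{M\to\infty}\mathcal R\ge c_\gamma\,\lambda^{-1-\gamma}n^{-2},\qquad c_\gamma>0.$$

Consequently the exponent $\nu=r+(1+\gamma)/2$ cannot be lowered. If $\gamma<2r-1$, take $m=\lfloor n^{(2r-1)/(1+\gamma)}\rfloor$, $N=mn$ and $M$ large. Theorem 1 of [1] allows this choice. But $n\asymp\lambda^{-1-\gamma}$, so the risk is at least of order $\lambda^{1+\gamma}\gg\lambda^{2r}$.

**Remark 2.** The proof of Lemma 2 in [1] identifies the mean of a local estimator with the mean of a fit to the values of $f_{\mathcal H}$. That step uses $f_\rho=f_{\mathcal H}$, which the later version [10] assumes explicitly.

## 4 Sketch of Proof

The proof rests on the following inequality.

**Lemma 1.** *Let $(z_i,\epsilon_i)$, $0\le i\le s$, be i.i.d. Here $z_i$ lies in a separable Hilbert space, $\|z_i\|\le\kappa$, and $\epsilon_i$ is real and square integrable. Put $\Sigma=\mathbb E[z_0\otimes z_0]$, $q=\kappa^2/(s\lambda)$ and*
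$$A=\sum_{i=1}^sz_i\otimes z_i+s\lambda I,\qquad h_i=\langle z_i,A^{-1}z_i\rangle\le q,\qquad\Delta=A^{-1}\sum_{i=1}^s\big(\epsilon_iz_i-\mathbb E[\epsilon_0z_0]\big).$$
*Then*

(a) $\mathbb Eh_1\le d_\lambda(\Sigma)/s$ *and* $\mathbb Eh_0\le(1+q)\,d_\lambda(\Sigma)/s$;

(b) $\mathbb E\|\Delta\|_{\Sigma_\lambda}^2\le12(1+q)^3\,\mathbb E[h_0\epsilon_0^2]$.

We first take $z_i=\phi(x_i)$. For a well-specified problem with $s\lambda\gtrsim1$, this gives (Lemma 2)
$$\mathcal R\lesssim\underbrace{\|e\|^2}_{\text{approximation}}+\underbrace{\mathcal N_M/N}_{\text{variance}},\qquad e=\lambda L_{M,\lambda}^{-1}f_{\mathcal H}.$$
We then take $z_i=\psi_{\omega_i}$, which gives $\mathbb E_\omega\|e\|^2\lesssim\lambda^{2r}$ (Lemma 3). Jensen's inequality gives $\mathbb E_\omega\mathcal N_M\le\mathcal N$.

Lemmas 1–3 are the whole proof of Theorem 1 in the well-specified case. For Theorem 2, Lemma 4 replaces Lemma 3. Misspecification adds one term, bounded in Lemma 5. The appendix contains the complete proofs.

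## 5 Conclusion

One second-moment inequality controls both the sampling error and the feature error of distributed ridge regression, and unlabeled data cost one variance computation. The argument also isolates a bias caused by misspecification, which averaging does not reduce. Whether the logarithm in Theorem 2 can be removed at fixed confidence when $\alpha<1$ is not settled here.

# Supplementary Materials

## A Preliminary Facts

**Orthogonality.** Let $\eta=f_\rho-f_{\mathcal H}$. Assumption 2 gives $\eta\perp\mathcal H$, so $L\eta=0$ and $\mathbb E_\omega\langle\psi_\omega,\eta\rangle^2=\langle\eta,L\eta\rangle=0$. Hence, for almost every draw of the features,
$$\mathbb E[\eta(x)\phi(x)]=0\qquad\text{and}\qquad\mathcal R=\mathbb E\|\widehat f-f_{\mathcal H}\|^2.\tag{1}$$
With $b=\sigma+\kappa\|f_{\mathcal H}\|_{\mathcal H}$, we have $\mathbb E[(y-f_{\mathcal H}(x))^2\mid x]\le b^2$ and $|\eta|\le b$.

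**Concavity.** The map $d_\lambda$ is concave. Indeed, $d_\lambda(T)$ is the sum of $1-\lambda\langle v,T_\lambda^{-1}v\rangle$ over an orthonormal basis, and $\langle v,T_\lambda^{-1}v\rangle=\sup_w\{2\langle v,w\rangle-\langle w,T_\lambda w\rangle\}$ is convex in $T$.

**Interpolation.** Put $\theta=2-2r\in[0,1]$. The Löwner–Heinz inequality states that $0\preceq W\preceq T$ implies $W^\theta\preceq T^\theta$. Hence
$$0\preceq W\preceq aL_\lambda,\quad W\preceq cI\quad\Longrightarrow\quad W\preceq c^{1-\theta}W^\theta\preceq a^\theta c^{1-\theta}L_\lambda^\theta.\tag{2}$$

## B Error Decomposition

**Proof of Lemma 1.** The operator $G=A+z_0\otimes z_0$ is a symmetric function of all $s+1$ points.

(a) By concavity,
$$s\,\mathbb Eh_1=\mathbb E\,d_\lambda\Big(\frac1s\sum_{i=1}^sz_i\otimes z_i\Big)\le d_\lambda(\Sigma).$$
Since $A^{-1}z_0=(1+h_0)G^{-1}z_0$ and $G\succeq A$,
$$\mathbb Eh_0\le(1+q)\,\mathbb E\langle z_0,G^{-1}z_0\rangle=(1+q)\,\mathbb E\langle z_1,G^{-1}z_1\rangle\le(1+q)\,\mathbb Eh_1.$$

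(b) Let $\xi_i=\epsilon_iz_i-\mathbb E[\epsilon_0z_0]$ and $k=\mathbb E\|\xi_0\|_{A^{-1}}^2$. Conditionally on $A$, centering lowers the second moment, so $k\le\mathbb E[h_0\epsilon_0^2]$. Put
$$\Delta^+=G^{-1}\sum_{i=0}^s\xi_i,\qquad t=\langle z_0,\Delta^+\rangle,\qquad v=\Delta^+-\Delta=A^{-1}(\xi_0-tz_0).$$
Take expectations in $\|\Delta^+\|_G^2=\sum_{i=0}^s\langle\xi_i,\Delta^+\rangle$ and divide by $s+1$. By symmetry,
$$X:=\mathbb Et^2+\frac{s\lambda}{s+1}\mathbb E\|\Delta^+\|^2=\mathbb E\langle\xi_0,\Delta^+\rangle=\mathbb E\langle\xi_0,v\rangle.$$
The last equality holds because $\xi_0$ is centered and independent of $\Delta$.

Now $\|v\|_A\le\|\xi_0\|_{A^{-1}}+\sqrt q\,|t|$, so Cauchy–Schwarz gives $X\le k+\sqrt{qkX}\le k+(qk+X)/2$. Therefore
$$X\le(2+q)k,\qquad\mathbb E\|v\|_A^2\le2k+2qX\le2(1+q)^2k.$$
Finally, $z_0$ is independent of $\Delta=\Delta^+-v$, so
$$\mathbb E\|\Delta\|_{\Sigma_\lambda}^2=\mathbb E\langle z_0,\Delta\rangle^2+\lambda\mathbb E\|\Delta\|^2\le4X+2(1+q)\,\mathbb E\|v\|_A^2\le12(1+q)^3k.\qquad\square$$

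Fix the features and consider the first machine. Give its unlabeled points unobserved labels drawn from $\rho(\cdot\mid x_i)$, and add an independent pair $(x_0,y_0)$. Use the notation of Lemma 1 with $z_i=\phi(x_i)$. If $Sw=\langle w,\phi(\cdot)\rangle$, then $\Sigma=S^*S$ and $L_M=SS^*$, so $d_\lambda(\Sigma)=\mathcal N_M$.

For responses $v_i=v(x_i,y_i)$, denote the ridge fit to all $s$ points by
$$\widetilde f[v]=SA^{-1}\sum_{i=1}^sv_iz_i.$$

**Lemma 2.** *If $s\lambda\gtrsim1$, then*
$$\mathcal R\lesssim\|e\|^2+\frac{\mathcal N_M}N+\big\|\mathbb E\widetilde f[\eta]\big\|^2.$$
*The last term vanishes for well-specified problems.*

*Proof.* Let $w=\Sigma_\lambda^{-1}S^*f_{\mathcal H}$, so that $Sw=L_ML_{M,\lambda}^{-1}f_{\mathcal H}=f_{\mathcal H}-e$. For $v=f_{\mathcal H}$ or $v=y$, take $\epsilon_i=v_i-\langle w,z_i\rangle$. By (1), $\mathbb E[\epsilon_0z_0]=\lambda w$, and hence $S\Delta=\widetilde f[v]-Sw$. Lemma 1(b) and $h_0\le q\lesssim1$ give
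$$\mathbb E\|\widetilde f[v]-f_{\mathcal H}\|^2\lesssim\|e\|^2+\mathbb E\big[h_0(v_0-f_{\mathcal H}(x_0))^2\big].$$
By Lemma 1(a), the two choices of $v$ yield
$$\mathbb E\|\widetilde f[f_{\mathcal H}]-f_{\mathcal H}\|^2\lesssim\|e\|^2,\qquad\mathbb E\|\widetilde f[y]-f_{\mathcal H}\|^2\lesssim\|e\|^2+\mathcal N_M/s.\tag{3}$$

Without unlabeled data, $\widehat f_1=\widetilde f[y]$. Otherwise
$$(\widehat f_1-\widetilde f[y])(x_0)=\sum_{i=1}^sc_iZ_i,\qquad c_i=\tfrac sn\mathbf 1_{i\le n}-1,\qquad Z_i=y_i\langle z_i,A^{-1}z_0\rangle.$$
Given $x_0$, the $Z_i$ are exchangeable. Also $\sum c_i=0$ and $\sum c_i^2\le s^2/n$. Thus $\mathbb E\widehat f_1=\mathbb E\widetilde f[y]$. Using $\sum_{i=1}^s\langle z_i,A^{-1}z_0\rangle^2\le h_0$, we also get
$$\mathbb E\|\widehat f_1-\widetilde f[y]\|^2=(\mathbb EZ_1^2-\mathbb EZ_1Z_2)\sum_ic_i^2\le\frac{2s}n\,\mathbb E\sum_iZ_i^2\le\frac{2s\sigma^2}n\,\mathbb Eh_0\lesssim\frac{\mathcal N_M}n.\tag{4}$$

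The local estimators are i.i.d., so
$$\mathcal R\le\|\mathbb E\widehat f_1-f_{\mathcal H}\|^2+\frac1m\mathbb E\|\widehat f_1-f_{\mathcal H}\|^2.$$
In the first term, write $\mathbb E\widehat f_1=\mathbb E\widetilde f[f_{\mathcal H}]+\mathbb E\widetilde f[\eta]$ and apply Jensen's inequality and (3). In the second, apply (3) and (4). $\square$

## C Bounding the Terms

Let $u=L_\lambda^{-1}f_{\mathcal H}$. Assumption 5 gives $u=L_\lambda^{r-1}g'$, where $g'=L_\lambda^{-r}L^rg$ has norm at most $R$. Therefore
$$\|\lambda u\|\le R\lambda^r,\qquad\langle u,L_\lambda^\theta u\rangle\le R^2,\qquad e=\lambda u-\lambda L_{M,\lambda}^{-1}(L_M-L)u.\tag{5}$$

**Lemma 3.** *If $M\lambda\gtrsim1$, then*
$$\mathbb E_\omega\|e\|^2\lesssim\lambda^{2r}\Big(1+\frac{\mathcal N^{2r-1}}{M\lambda}\Big).$$

*Proof.* Apply Lemma 1 with $M$ in place of $s$, $z_i=\psi_{\omega_i}$ and $\epsilon_i=\langle z_i,u\rangle$. Then $\Sigma=L$ and $\Delta=L_{M,\lambda}^{-1}(L_M-L)u$.

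The operator $W=\mathbb E[h_0\,z_0\otimes z_0]$ satisfies $W\preceq qL$ and $W\preceq\kappa^2(\mathbb Eh_0)I$. Both parts of Lemma 1, together with (2) and (5), give
$$\lambda\,\mathbb E\|\Delta\|^2\lesssim\langle u,Wu\rangle\lesssim\Big(\frac1{M\lambda}\Big)^{\theta}\Big(\frac{\mathcal N}M\Big)^{1-\theta}=\frac{\lambda^{2r-2}\mathcal N^{2r-1}}M.$$
Substitute this into $e=\lambda u-\lambda\Delta$. $\square$

For Theorem 2 we use the operator Bernstein inequality [12, Theorem 3.1, in the form displayed after (3.9), and Section 3.2]. Let $Z$ be a sum of independent, centered, self-adjoint Hilbert–Schmidt operators, each of norm at most $U$. If $\|\mathbb EZ^2\|\le\tau$ and $t^2\ge\tau+Ut/3$, with $t>0$, then
$$\mathbb P(\|Z\|>t)\le14\,\frac{\operatorname{Tr}\mathbb EZ^2}{\tau}\exp\Big(-\frac{t^2/2}{\tau+Ut/3}\Big).$$

Suppose that $Y_1,\dots,Y_M$ are independent copies of an operator $Y$ with
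$$\|Y\|\le V,\qquad\mathbb EYY^*\preceq VI,\qquad\mathbb EY^*Y\preceq VI,\qquad\mathbb E\|Y\|_{HS}^2\le Vd,$$
where $d\ge1$. Apply the inequality to the self-adjoint dilations of $Y_i-\mathbb EY$, with $U=2V$, $\tau=MV$ and $t=M/2$. It gives
$$\mathbb P\Big(\Big\|\frac1M\sum_iY_i-\mathbb EY\Big\|>\frac12\Big)\le28\,d\exp\Big(-\frac M{11V}\Big).\tag{6}$$
If the condition on $t$ fails, the right side exceeds one and (6) is trivial.

**Lemma 4.** *Let $\lambda\le1$, $d=Q^2\lambda^{-\gamma}$, $a=F\lambda^{-\alpha}$ and $V=\lambda^{1-2r}a^\theta(\kappa^2d)^{1-\theta}$. Under Assumption 6, if $M\ge11V\log(29d/\delta)$, then with probability at least $1-\delta$,*
$$\|e\|\le2R\lambda^r\qquad\text{and}\qquad\mathcal N_M\le6d.$$

*Proof.* Put $J=(L_\lambda/\lambda)^{r-1/2}\succeq I$ and
$$p=L_\lambda^{-1/2}\psi_\omega,\qquad v=Jp=\lambda^{1/2-r}L_\lambda^{-\theta/2}\psi_\omega,\qquad\Gamma=L_\lambda^{-1/2}(L_M-L)L_\lambda^{-1/2}.$$
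We have $\|p\|^2\le a$, $\mathbb E\|p\|^2=\mathcal N\le d$ and $\mathbb E[p\otimes p]\preceq I$. Both $\psi_\omega\otimes\psi_\omega$ and $\mathbb E[\|p\|^2\psi_\omega\otimes\psi_\omega]$ are therefore bounded above by $aL_\lambda$ and by $\kappa^2dI$. By (2),
$$\|p\|^2\le\|v\|^2\le V,\qquad\mathbb E\big[\|p\|^2\,v\otimes v\big]\preceq VI.$$
Hence (6) applies to $Y=p\otimes v$, whose centered average is $\Gamma J$.

Write $p_i$ for $p$ at $\omega_i$. Since $\exp x\le1+2x$ on $[0,1]$, Markov's inequality gives
$$\mathbb P\Big(\sum_i\|p_i\|^2>3Md\Big)\le\exp(-3Md/V)\,(1+2d/V)^M\le\exp(-M/V).$$
So with probability at least $1-\delta$, both $\|\Gamma J\|\le1/2$ and $\sum_i\|p_i\|^2\le3Md$ hold.

On this event $\|\Gamma\|\le1/2$, because $\|J^{-1}\|\le1$. Thus $L_{M,\lambda}\succeq L_\lambda/2$, and
$$\mathcal N_M\le2\operatorname{Tr}(L_\lambda^{-1}L_M)=\frac2M\sum_i\|p_i\|^2\le6d.$$
Moreover,
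$$\lambda L_{M,\lambda}^{-1}(L_M-L)u=\lambda^{r+1/2}L_\lambda^{-1/2}(I+\Gamma)^{-1}\Gamma Jg'$$
has norm at most $R\lambda^r$. Now (5) bounds $e$. $\square$

The last lemma is needed only for misspecified problems. We return to $z_i=\phi(x_i)$, with the features fixed.

**Lemma 5.** *If $s\lambda\gtrsim1$, then $\|\mathbb E\widetilde f[\eta]\|^2\lesssim\mathcal N_M/(\lambda s^2)$. If also $\gamma=0$, then $\|\mathbb E\widetilde f[\eta]\|^2\lesssim s^{-2}$.*

*Proof.* Put $f=\mathbb E\widetilde f[\eta]$, $a=S^*f$, $B=A-z_1\otimes z_1$ and $p=\langle a,B^{-1}z_1\rangle$. The Sherman–Morrison formula gives $\langle a,A^{-1}z_1\rangle=(1-h_1)p$ and $1-h_1\ge1/(1+q)$. Since $B$ is independent of $x_1$, (1) gives $\mathbb E[\eta(x_1)p]=0$. Hence
$$\|f\|^2=s\,\mathbb E[\eta(x_1)(1-h_1)p]\le sb\sqrt{\mathbb Eh_1^2}\sqrt{\mathbb Ep^2}.$$
By symmetry and $A\succeq B$,
$$\frac{s\,\mathbb Ep^2}{(1+q)^2}\le\mathbb E\sum_{i=1}^s\langle a,A^{-1}z_i\rangle^2\le\mathbb E\langle a,B^{-1}a\rangle=\mathbb E[pf(x_1)]\le\|f\|\sqrt{\mathbb Ep^2}.$$
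Together these give $\|f\|^2\le(1+q)^4b^2\,\mathbb Eh_1^2$. The first claim follows from $\mathbb Eh_1^2\le q\,\mathbb Eh_1\le q\mathcal N_M/s$.

If $\gamma=0$, then $L$ has rank at most $Q^2$. Its range consists of bounded functions and contains almost every $\psi_\omega$. Let $\zeta(x)$ be the vector of values of an orthonormal basis of this range. When $\frac1s\sum_i\zeta(x_i)\zeta(x_i)^\top\succeq I/2$, we have
$$h_1=\sup_{w\ne0}\frac{\langle w,z_1\rangle^2}{\|w\|_A^2}\le\frac{2\|\zeta(x_1)\|^2}s\lesssim\frac1s.$$
This event fails with probability $O(s^{-2})$, by Markov's inequality for the fourth central moments of the finitely many matrix entries. Since $h_1\le1$ always, $\mathbb Eh_1^2\lesssim s^{-2}$. $\square$

## D Proofs of Main Results

**Proof of Theorems 1 and 2.** The condition on $m$ says that $s\gtrsim\lambda^{-\nu}$. Since $\nu\ge1$, Lemma 2 applies. Its last term is zero for well-specified problems. For misspecified problems we use Lemma 5:

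- If $\gamma=0$, the term is $\lesssim s^{-2}\lesssim\lambda^2\le\lambda^{2r}$.
- If $\gamma>0$, then $\lambda s^2\gtrsim\lambda^{1-2\nu}=N$, so the term is $\lesssim\mathcal N_M/N$.

Since $1/N=\lambda^{2r+\gamma}$, in every case
$$\mathcal R\lesssim\|e\|^2+\lambda^{2r}\big(1+\lambda^\gamma\mathcal N_M\big).\tag{7}$$

In Theorem 1, $M\lambda\gtrsim\lambda^{-(2r-1)\gamma}\ge1$. Lemma 3 gives $\mathbb E_\omega\|e\|^2\lesssim\lambda^{2r}$, and concavity gives $\mathbb E_\omega\mathcal N_M\le\mathcal N\le Q^2\lambda^{-\gamma}$. Take expectations in (7), then apply Markov's inequality.

In Theorem 2, the condition on $M$ is exactly that of Lemma 4. Insert the two conclusions of that lemma into (7). $\square$

**Proof of Proposition 1.** As in the lower bound of [5], we correlate the residual with the leverage.

*The problem.* Choose $k\ge1$ with probability $p_k\propto k^{-1/\gamma}$, and independently choose $a\in\{1,2\}$ uniformly. Set $x=2k+a$. Let $y=2$ if $a=1$, and $y=-1$ if $a=2$. Let $\omega=(\omega^{(k)})_{k\ge1}$ consist of independent uniform signs, and put $\psi(2k+a,\omega)=a\,\omega^{(k)}$. Extend $\psi$ linearly between integers and constantly for $x\le3$. It is continuous and bounded by $2$.

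On the support of $\rho_X$, every $f\in\mathcal H$ has the form $f(2k+a)=aw_k$. Since $\mathbb E[ay\mid k]=0$, we may take $f_{\mathcal H}=0$, and Assumption 5 holds for every $r$. The nonzero eigenvalues of $L$ are $5p_k/2$, so comparison with an integral gives Assumption 4.

*The local bias.* Consider the local estimator for the exact kernel. If a machine sees $2k+1$ exactly $n_1$ times and $2k+2$ exactly $n_2$ times, its coefficient is
$$\widehat w_k=\frac{2(n_1-n_2)}{n_1+4n_2+n\lambda}=\frac{2Z}{c-\frac32Z},$$
where $Z=n_1-n_2$, $t=n_1+n_2$ and $c=\frac52t+n\lambda$. Given $t$, the variable $Z$ is symmetric with variance $t$. Averaging over its sign gives
$$\mathbb E[\widehat w_k\mid t]=\mathbb E\Big[\frac{3Z^2}{c^2-\frac94Z^2}\,\Big|\,t\Big]\ge\frac{3t}{c^2}.$$

In the rest of the proof, constants depend only on $\gamma$. For small $\lambda$, there are $\gtrsim\lambda^{-\gamma}$ indices with $p_k\in[\lambda,2\lambda]$. For each of them, Chebyshev's inequality and $n\lambda\ge16$ give $t\in[n\lambda/2,5n\lambda/2]$ with probability at least $1/2$. Thus $\mathbb E\widehat w_k\gtrsim1/(n\lambda)$.

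Averaging over machines preserves these means. The expected excess risk for the exact kernel is therefore at least
$$\sum_k\tfrac52p_k(\mathbb E\widehat w_k)^2\gtrsim\frac{\lambda^{1-\gamma}}{(n\lambda)^2}=\lambda^{-1-\gamma}n^{-2}.$$

*Random features.* Almost surely, $\langle\phi(x),\phi(x')\rangle\to K(x,x')$ at all pairs of support points as $M\to\infty$. For fixed data, a ridge prediction is a continuous function of finitely many kernel values. Fatou's lemma transfers the lower bound to $\liminf_M\mathcal R$. $\square$
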